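# Teams of Essentially Consistent Partial Learners of Recursive Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Stephan showed that confident partial learning is closed under union and that essentially class consistent partial learning is not. This paper asks whether essentially class consistent partial learners can at least be merged when a large majority of them succeeds on every target. The answer is negative for every majority short of unanimity. Indeed, one kind of team can simulate another iff it can do so by copying and omitting members, even when all the simulated learners are confident. This solves the inclusion problem for all finite teams: if $k=qn+r$ and $0\le r<n$, then every $m$-out-of-$n$ team can be replaced by an $h$-out-of-$k$ team iff $h\le mq+\max\{0,m+r-n\}$. Furthermore, every downward closed pattern of learnable finite unions occurs, and some confidently partially learnable class is not learnt by any finite team of essentially class consistent partial learners. In contrast, a single probabilistic learner learns every recursive function under this criterion with probability one.

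## 1 Introduction

In the model of Gold [7], a learner reads the values of a recursive function and has to settle on a program for it. Osherson, Stob and Weinstein [11] proposed the more liberal criterion of partial learning, which asks only that exactly one conjecture recur infinitely often and that this conjecture be correct. A single learner achieves this on all recursive functions. Jain and Stephan [10] investigated what remains of this power when the conjectures have to agree with the data. Gao and Stephan [6] then introduced *essentially class consistent* partial learning, here abbreviated as $ECP$, which tolerates finitely many inconsistent conjectures on each target. They proved that it properly extends behaviourally correct learning and does not cover all recursive functions.

Two of the three criteria studied in [6], confident and essentially globally consistent partial learning, are closed under union [6, Theorems 11 and 29]. For these, finitely many learners can always be replaced by one. For $ECP$, two learners cannot always be replaced by one [6, Corollary 25]. This leaves open whether $ECP$-learners can be combined in any way at all. If each function of a class is learnt by 99 out of 100 given learners, is the class learnable? More generally, when can one team of such learners simulate another?

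For the classical criteria, a large majority can be merged. Teams were studied by Smith [15]. Pitt [12] and Pitt and Smith [13] showed for explanatory and behaviourally correct learning that $m$ successful learners out of $n$ are exactly as powerful as one out of $\lfloor n/m\rfloor$, and that success with probability $p$ is exactly as powerful as one out of $\lfloor 1/p\rfloor$. Thus a success ratio above $1/2$ gives no more than a single learner. The corresponding threshold is $2/3$ for finite learning, by work of Freivalds surveyed in [1]. Jain and Sharma [8, 9] obtained $2/3$ for explanatory language learning and $5/6$ for vacillatory language learning with two final grammars. Apsītis, Freivalds, Kriķis, Simanovskis and Smotrovs [2] found a related law for unions: if the pairwise unions of three classes are explanatorily learnable, then so is the union of all three. Such laws and their connection with teams were developed in [3, 16].

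The present work shows that $ECP$ obeys none of these laws. One can always form a new team by copying some members of a given team and omitting others. Theorem 7 states that this operation accounts for *every* inclusion between team criteria. Hence there is no threshold above which teams can be merged. For instance, a 98-out-of-100 team cannot in general be replaced even by a 1-out-of-2 team, and 2-out-of-4 and 3-out-of-6 teams have incomparable power. The teams witnessing all these separations consist of confident learners. So although confident partial learners can always be merged, merging may destroy their essential consistency.

The same construction strengthens two results of Gao and Stephan. They gave a confidently partially learnable class which is not $ECP$-learnable, although it is the union of two $ECP$-learnable classes [6, Theorem 24]. Corollary 10 gives one which is not the union of any finite number of them. Their non-union theorem is extended in Theorem 11 to a description of all possible patterns of learnable finite unions. Finally, Theorem 12 shows that the correspondence between teams and probabilistic learners fails as well: one learner which tosses coins learns every recursive function with probability one.

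## 2 Notation

Unexplained recursion-theoretic notation is that of Rogers [14]. Fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial-recursive functions. Write $\varphi_{d,s}(x)\downarrow$ if $\varphi_d(x)$ halts within $s$ steps. $REC$ is the class of total recursive functions. The function $pad$ is recursive and one-one and satisfies $\varphi_{pad(d,c)}=\varphi_d$. Angle brackets denote recursive bijective codings of tuples, and finite objects are identified with their code numbers.

For strings in $\mathbb N^*$, length is written $|\sigma|$ and concatenation $\sigma\circ\tau$. For a total function $f$, let $f[x]=f(0)f(1)\ldots f(x)$. An index $d$ is *consistent* with $\sigma$ iff $\varphi_d(y)\downarrow=\sigma(y)$ for all $y<|\sigma|$. An index consistent with infinitely many of the $f[x]$ is an index of $f$.

Throughout, $n,k\ge1$, $I=\{0,\ldots,n-1\}$ and $J=\{0,\ldots,k-1\}$.

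## 3 Learnability

As in [6], a *learner* is a total recursive function from $\mathbb N^*$ to $\mathbb N$. The negative results below also hold for partial-recursive functions from $\mathbb N^*$ to $\mathbb N$, which will be called *machines*.

**Definition 1.** Let $M$ be a machine.

i. (Osherson, Stob and Weinstein [11]) $M$ *partially learns* $f$ iff all $M(f[x])$ are defined, exactly one index occurs infinitely often among them, and this is an index of $f$.

ii. (Gao and Stephan [6]) $ECP(M)$ is the class of all $f$ such that $M$ partially learns $f$ and $M(f[x])$ is consistent with $f[x]$ for almost all $x$. A class is *$ECP$-learnable* iff it is contained in $ECP(M)$ for some learner $M$.

iii. (See [6]) A learner is *confident* iff on every total function, recursive or not, it outputs exactly one index infinitely often. A class is *confidently partially learnable* iff one confident learner partially learns all its members.

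The next definition includes the asymmetric teams of Apsītis, Freivalds and Smith [4], in which it may matter which members succeed.

**Definition 2.** A *success condition* on $I$ is a nonempty family $\mathcal F$ of nonempty subsets of $I$ which is closed under supersets within $I$. Machines $M_0,\ldots,M_{n-1}$ form an *$\mathcal F$-team* for a class $\mathcal C$ iff
$$\{i\in I: f\in ECP(M_i)\}\in\mathcal F\quad\text{for all } f\in\mathcal C.$$
The collection of classes having an $\mathcal F$-team of learners is denoted by $[\mathcal F]ECP$. For $1\le m\le n$ and $\mathcal F=\{S\subseteq I:|S|\ge m\}$, it is denoted by $[m,n]ECP$.

The following padding device is taken from the proof of [6, Theorem 21]. It takes care of the uniqueness of the recurring index.

**Lemma 3.** *From a learner $L$ one can compute a learner $\widehat L$ such that $L(\sigma)$ and $\widehat L(\sigma)$ are always indices of the same partial function and the following holds. If $L$ outputs some index infinitely often on $f$, and $d$ is the least such index, then $\widehat L$ outputs exactly one index infinitely often on $f$, and this is an index of $\varphi_d$.*

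**Proof.** Put $d_x=L(f[x])$ and $\widehat L(f[x])=pad(d_x,|\{y<x:d_y<d_x\}|)$. The indices below $d$ occur altogether a finite number $c$ of times. So almost every occurrence of $d$ is translated into $pad(d,c)$. Along the occurrences of any $d'>d$, the second argument of $pad$ takes each value only finitely often. ∎

## 4 Teams of essentially class consistent partial learners

The aim is to construct learners $N_0,\ldots,N_{n-1}$ such that any opponents $M_0,\ldots,M_{k-1}$ can do no better than to copy one of them each.

The idea is as follows. A target function is built as a row of cells, each holding one value. The learners $N_i$ take turns in conjecturing an index named by the current cell. This conjecture is made consistent when the cell is *closed*. While a cell is *open*, its value can still be changed, but a cell left open forever may cost the responsible $N_i$ one inconsistency.

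A successful opponent has to output small indices infinitely often. As in the proof of [6, Theorem 24], one can arrange that it outputs the same small index on two possible values of a cell. If this index converges there while the cell is open, the construction returns to the cell and chooses a value which refutes it. If the index never converges there, it is inconsistent anyway. Thus each opponent $M_j$ can be harmed at the expense of a single learner $N_{\pi(j)}$.

There are three difficulties. The set of learners which must be protected depends on the whole map $\pi$. Some opponents may stop outputting small indices. Finally, the target must be recursive although the construction keeps returning to earlier cells. These are handled by the following procedure, which does not yet refer to any machines. Its nesting over subsets of $J$ resembles the recursive strategies for infinite games in [17].

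**Definition 4 (the scheduler).** A *selector* $\Gamma$ assigns a set $\Gamma(\pi)\subseteq I$ to every map $\pi:J\to I$. The scheduler with parameters $n,k,\Gamma$ maintains the following data.

*Cells.* There is a finite row of cells at positions $0,1,2,\ldots$, initially empty. The *colour* of a cell is its position modulo $n$. At birth a cell receives a *label* in $\mathbb N$ and a set $T\subseteq J$. It is either born closed, or born open with an *owner* $j\in T$. Label, set and owner never change. An open cell may later be closed, and may be *starred* when this happens. Closed cells are never reopened. A deleted cell and a later cell at the same position count as different cells.

*Blocks.* A *block* for $U\subseteq J$ is a sequence of cells at increasing positions whose owners are distinct elements of $U$. It is *full* iff every element of $U$ owns one of its cells. Its *weight* is the sum of $2^{-p}$ over all $p\ge1$ such that its $p$-th cell is starred.

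The *type* of a full block for $U$ is the pair $(w,\pi)$, where $w$ is its weight, $\pi(j)$ is the colour of the cell owned by $j$ for $j\in U$, and $\pi(j)=0$ for $j\notin U$. Fix a linear order of the maps $\pi$. The finitely many types are ordered first by weight and then by $\pi$.

*Labels.* For each $U\subseteq J$ and each type $t$ there is a *current label* $\ell(U,t)$. Initially these are distinct. Whenever a cell bearing a current label is born open or is deleted, that current label is at once replaced by the least number which has never been a current label.

*Runs.* There is a stack of runs $R_0,\ldots,R_r$, listed from the bottom, with sets $J=U_0\supsetneq\cdots\supsetneq U_r$. Each run has a list of *stored* blocks which are full for its set. Each $R_l$ with $l<r$ also has a *working block*, whose set of owners is $U_{l+1}$. The top run has no working block and is *announcing* some type.

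To *resume* a run $R$ with a block $B$ for its set, do the following.

1. Remove all runs above $R$ and close the open cells in their blocks. End the announcement of $R$, or give up its previous working block.
2. If $B$ is not full, make it the working block of $R$. Put on the stack a new run, with no stored blocks, whose set is the set of owners in $B$. Resume the new run with the empty block.
3. If $B$ is full, of type $t=(w,\pi)$, close those open cells of $B$ whose colour is in $\Gamma(\pi)$. Remove all blocks of type less than $t$ from the list of $R$ and close their open cells. Store $B$ at the end of the list, and let $R$ start announcing $t$.

This terminates, since the sets decrease and the empty block is full for $\emptyset$. At the start, $R_0$ is created and resumed with the empty block. Afterwards the scheduler reacts to *events* of two kinds.

- *Append $T$*, for any $T\subseteq J$. A cell with set $T$ and label $\ell(U_r,t)$ is born at the end of the row, where $t$ is the type being announced.
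  - If $T\subseteq U_r$, it is born closed. If it is also the $n$-th cell born in the present announcement, then $R_r$ is resumed with the empty block.
  - Otherwise, let $l$ be largest with $T\subseteq U_l$. The cell is born open with owner $\min(T\setminus U_{l+1})$, and $R_l$ is resumed with its working block followed by the new cell.
- *Cut at $c$*, for any open cell $c$ of the row. Let $c$ lie in the block $B$ of the run $R$. Delete all cells after $c$ from the row, and close and star $c$. Take $B$ and all later blocks away from $R$, the working block counting as the last. Resume $R$ with the block $B'$ of those cells of $B$, up to and including $c$, which are open or starred.

A *history* is a finite or infinite sequence of events, each possible after the preceding ones.

The rules preserve the following invariants. The first shows that the reaction to a cut is well defined.

- (I1) Every open cell of the row lies in exactly one block of a run on the stack.
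- (I2) List the blocks run by run from the bottom, taking in each run the stored blocks in order and then the working block. Their cells belong to the row and appear in increasing order of position.
- (I3) The types in each list of stored blocks are non-increasing, and the type of a block does not change while it is stored.
- (I4) Every working block, and every block with which a run is resumed, consists of open or starred cells.

Two further properties will be needed.

- (W) In a cut, $B'$ has greater weight than $B$ had before the cut.
- (L) If two cells bear the same label, then the older one was born closed and is still in the row when the younger one is born.

For (W), let $c$ be the $p$-th cell of $B$. The cells after $c$ contributed less than $2^{-p}$. In $B'$, the cell $c$ contributes at least $2^{-p}$, and every earlier starred cell contributes at least as much as before. Property (L) holds because a replaced label is never used again.

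Call a cell *final* iff it is never deleted. The next lemma covers non-recursive histories too, which is what will make the learners confident.

**Lemma 5.** *In every infinite history, each position is eventually occupied by a final cell. Furthermore, there is a map $\pi:J\to I$ with the following properties.*

*(a) Some label is borne by infinitely many final cells of each colour.*

*(b) Only finitely many final cells with colour in $\Gamma(\pi)$ stay open forever.*

*(c) If $\pi(j)\notin\Gamma(\pi)$, then either only finitely many final cells have $j$ in their set, or $j$ owns infinitely many final cells which become starred or stay open forever.*

**Proof.** The run $R_0$ is never removed, and the stack has height at most $k+1$. Let $R$ be the highest run which is never removed, and let $U$ be its set. Consider only the events after its creation. No run below $R$ is resumed. Hence the blocks of those runs do not change, no cut hits them, and every appended set is contained in $U$.

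First, $R$ is resumed infinitely often. Otherwise, consider its last resumption. If this leaves $R$ with a working block, then the run just above $R$ is never removed, contrary to the choice of $R$. If it leaves $R$ announcing, then $R$ is on top and is resumed at the next cut or after $n$ appends, again a contradiction.

Second, $R$ stores infinitely many blocks. Otherwise, from some time on, $R$ always has a working block, and each resumption comes from extending that block, cutting it, or cutting a stored block. The last possibility shortens the list and so occurs only finitely often. By (W), the other two increase the pair (weight, length) of the working block lexicographically. This pair has only finitely many possible values, a contradiction.

Let $t=(w,\pi)$ be the greatest type which $R$ stores infinitely often. Choose a moment $s_0$, directly after an event in which $R$ stores a block of type $t$, such that $R$ never stores a greater type afterwards.

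After $s_0$, no cut hits a stored block of $R$ of type at least $t$. Suppose that one did. By (W), $R$ would be resumed with a block of weight greater than $w$. By (I3), all blocks remaining in its list would have weight at least $w$. Until $R$ next stores a block, each further resumption extends the working block, cuts it, or cuts one of these stored blocks. So the weight stays greater than $w$, and the next stored block has type greater than $t$. This contradicts the choice of $s_0$.

Together with (I3), this gives:

> $(*)$ A block of type at least $t$ which is in the list of $R$ at or after $s_0$ stays there forever, and its open cells stay open.

Call a moment from $s_0$ onwards *good* iff $R$ has just stored a block of type $t$. There are infinitely many good moments. At a good moment, $R$ is on top, and every open cell belongs to a block of a lower run or to a block covered by $(*)$. None of these cells is ever cut. Consequently the next $n$ events are appends, and their cells are born closed. Any later cut is at a cell born after these $n$ cells. Thus all cells present at a good moment are final, and so are the next $n$ cells. This proves the first assertion.

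The $n$ cells following a good moment have all $n$ colours and bear the label $\ell(U,t)$. This label is never replaced after $s_0$. Indeed, the cells in the row at $s_0$ are final. As $R$ is the only run on the stack with set $U$, any later cell with this label is among the $n$ cells following a good moment, so it is born closed and is final. This proves (a).

Consider a final cell born after $s_0$ which stays open forever. At a later good moment it lies in a stored block of $R$ of type at least $t$. This block was stored after $s_0$, so its type is exactly $t$. The cell was not closed when the block was stored, and hence its colour is outside $\Gamma(\pi)$. This proves (b).

Finally, let $\pi(j)\notin\Gamma(\pi)$. If $j\notin U$, only finitely many cells have $j$ in their set. If $j\in U$, each block stored at a good moment contains a cell of colour $\pi(j)$ owned by $j$. By (I4), this cell is starred or open. If it is open, then it is not closed when the block is stored, and by $(*)$ it stays open. By $(*)$ and (I2), these blocks are pairwise disjoint. This proves (c). ∎

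The scheduler is now played against actual machines. Note the order of the quantifiers in the next theorem: one map $\pi$ serves for all sets $S$.

**Theorem 6.** *From $n$ one can compute confident learners $N_0,\ldots,N_{n-1}$ with the following property. For all machines $M_0,\ldots,M_{k-1}$ and every string $\rho_0$, there is a map $\pi:J\to I$ such that for every $S\subseteq I$ some recursive function $f$ extending $\rho_0$ satisfies:*

1. *every $N_i$ partially learns $f$;*
2. *$f\in ECP(N_i)$ for all $i\in S$;*
3. *$f\notin ECP(M_j)$ for all $j$ with $\pi(j)\notin S$.*

**Proof.** Fix $n$. A *code* $e$ specifies a number $k$, a selector $\Gamma$, a string $\rho$ and programs for machines $M_0,\ldots,M_{k-1}$.

*The construction for a code $e$.* The construction supplies events to the scheduler with parameters $n,k,\Gamma$. Each cell receives two candidate values, one of which is its present value. Let $\sigma$ be $\rho$ followed by the present values of the row. For a cell $c$, let $\sigma_c$ be the prefix of $\sigma$ ending with the value of $c$, and put $x_c=|\sigma_c|-1$. At stage $s$, let $\eta$ be the history so far and proceed as follows.

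- *Case 1.* Some open cell $c$, with owner $j$, satisfies $\varphi_{d,s}(x_c)\downarrow$ for $d=M_j(\sigma_c)$. Cut at the first such $c$, and give $c$ the first of its candidate values which differs from $\varphi_d(x_c)$.
- *Case 2.* Otherwise, search for $a<a'$ such that, for all $j\in J$,
$$\min\{M_j(\sigma\circ\langle e,\eta,a\rangle),|\sigma|\}=\min\{M_j(\sigma\circ\langle e,\eta,a'\rangle),|\sigma|\}.$$
Append $T=\{j:M_j(\sigma\circ\langle e,\eta,a\rangle)<|\sigma|\}$. The new cell has the candidate values $\langle e,\eta,a\rangle$ and $\langle e,\eta,a'\rangle$, and takes the first of them.

If all $M_j$ are defined on all proper extensions of $\rho$, then the search succeeds by the pigeonhole principle and every stage terminates.

Let $\varphi_{g(e,\ell)}$ be the union of all strings $\sigma_c$ such that, at the end of some stage, $c$ is a closed cell of the row with label $\ell$. These strings are compatible. Indeed, while $c$ is in the row, the values before it do not change, and its own value does not change after the stage in which it is closed. So each cell contributes at most one string. By (L), the string of a younger cell extends that of an older cell with the same label. By the s-m-n theorem and padding, $g$ can be taken recursive and one-one.

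*The learners.* Call a string *regular* iff it has the form
$$\tau=\rho\circ\langle e,\eta_0,a_0\rangle\circ\cdots\circ\langle e,\eta_x,a_x\rangle,$$
where

- $e$ is a code whose string is $\rho$;
- $\eta_x$ is a finite history for the parameters in $e$, after which the row has exactly $x$ cells;
- for each $y<x$, $\eta_y$ is the part of $\eta_x$ preceding the birth of the cell at position $y$ of this row.

Regularity is decidable, since $e$ can be read from the last entry and the definition does not involve running the $M_j$. For regular $\tau$, let $\ell$ be the label which a cell appended directly after $\eta_x$ would receive. Define $L_i(\tau)$ by the first applicable clause:
$$L_i(\tau)=\begin{cases}0&\text{if $\tau$ is not regular or $x=0$;}\\ g(e,\ell)&\text{if }x\equiv i\pmod n;\\ \text{a canonical index of }\tau\circ0^\infty&\text{otherwise.}\end{cases}$$
Let $N_i=\widehat{L_i}$. These learners depend only on $n$, and do so effectively.

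*Confidence.* Let $f$ be any total function. By Lemma 3, it suffices to show that $L_i$ outputs some index infinitely often on $f$. This is clear if the first clause applies infinitely often.

Otherwise, all sufficiently long prefixes of $f$ are regular with $x\ge1$. The last two entries of such a prefix carry the same code, so almost all of these prefixes have one common code $e$. Hence
$$f=\rho\circ\langle e,\eta_0,a_0\rangle\circ\langle e,\eta_1,a_1\rangle\circ\cdots,$$
and the $\eta_x$ are longer and longer initial parts of one infinite history. The cell born directly after $\eta_y$ is still at position $y$ after $\eta_x$ for all large $x$, so it is final. By Lemma 5(a), $L_i$ outputs some $g(e,\ell)$ infinitely often.

*Diagonalisation.* Let $M_0,\ldots,M_{k-1}$ and $\rho_0$ be given. Starting with $\rho_0$, go through $j=0,\ldots,k-1$. Whenever $M_j$ is undefined on some proper extension of the present string, pass to such an extension. Call the result $\rho$. Each $M_j$ is now either defined on all proper extensions of $\rho$ or undefined on a nonempty prefix of $\rho$. A machine of the second kind learns no function extending $\rho$, so condition 3 holds for it automatically. Replace each such machine by a constant learner.

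Suppose that no map $\pi$ is as required. For each $\pi$, choose a set $\Gamma(\pi)\subseteq I$ such that no recursive extension of $\rho_0$ satisfies conditions 1–3 for $\pi$ and $S=\Gamma(\pi)$. Let $e$ be a code for $k$, $\Gamma$, $\rho$ and the machines. Its construction produces an infinite history. Let $\pi$ be given by Lemma 5. The value of a cell changes at most once, so one can let $f$ be $\rho$ followed by the eventual values of the final cells. It will be shown that $f$ is recursive and satisfies conditions 1–3 for $\pi$ and $S=\Gamma(\pi)$, which is the desired contradiction.

Every prefix of $f$ longer than $\rho$ is regular. Let $c$ be a final cell at a positive position, with colour $i$ and label $\ell$. Then $L_i(f[x_c])=g(e,\ell)$, and this conjecture is consistent if $c$ is eventually closed. The conjectures from the third clause are always consistent.

By (L), a label borne by infinitely many cells is borne only by cells born closed. As $g$ is one-one, every index which $L_i$ outputs infinitely often on $f$ is therefore consistent with infinitely many prefixes of $f$, and so is an index of $f$. Such an index exists by Lemma 5(a). Hence $f$ is recursive, and Lemma 3 gives condition 1.

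If $i\in\Gamma(\pi)$, then by Lemma 5(b) almost all final cells of colour $i$ are eventually closed. So almost all conjectures of $L_i$, and hence of $N_i$, are consistent. This gives condition 2.

For condition 3, let $\pi(j)\notin\Gamma(\pi)$. If $j$ is not in the set of a final cell $c$, then $M_j(f[x_c])\ge x_c$, whichever candidate value $c$ has in the end. Thus, in the first alternative of Lemma 5(c), $M_j$ outputs no index infinitely often on $f$.

In the second alternative, $j$ owns infinitely many final cells $c$ which become starred or stay open forever. For such a cell, $j$ belongs to its set, so $M_j$ outputs the same index $d$ on both candidate values. In particular, $M_j(f[x_c])=d$. If $c$ becomes starred, then $\varphi_d(x_c)\downarrow\ne f(x_c)$ by Case 1. If $c$ stays open, then $\varphi_d(x_c)$ is undefined, since otherwise Case 1 would apply at almost all stages and only finitely many cells would be born. So $M_j$ is inconsistent on $f$ infinitely often. In both alternatives, $f\notin ECP(M_j)$. ∎

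The solution of the inclusion problem follows. The second statement below favours the simulating team twice: the given learners are confident, and the simulating machines need be neither confident nor total.

**Theorem 7.** *For success conditions $\mathcal F$ on $I$ and $\mathcal G$ on $J$, the following are equivalent.*

*(i) $[\mathcal F]ECP\subseteq[\mathcal G]ECP$.*

*(ii) Every class which has an $\mathcal F$-team of confident learners has a $\mathcal G$-team of machines.*

*(iii) There is a map $\pi:J\to I$ such that $\pi^{-1}(S)\in\mathcal G$ for all $S\in\mathcal F$.*

**Proof.** If (iii) holds, let the $j$-th member of the new team be a copy of the $\pi(j)$-th member of the given team. This proves (i). Clearly (i) implies (ii).

Assume (ii), take the learners $N_i$ of Theorem 6, and put
$$\mathcal C=\{f\in REC:\{i:f\in ECP(N_i)\}\in\mathcal F\}.$$
Then $\mathcal C$ has a $\mathcal G$-team $M_0,\ldots,M_{k-1}$. Let $\pi$ be given by Theorem 6 for these machines and the empty string. For $S\in\mathcal F$, the corresponding function $f$ lies in $\mathcal C$ by condition 2. Hence $\{j:f\in ECP(M_j)\}\in\mathcal G$. By condition 3, this set is contained in $\pi^{-1}(S)$, so $\pi^{-1}(S)\in\mathcal G$. ∎

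Since copying preserves confidence, condition (iii) also characterises the inclusions when both teams are required to be confident. For symmetric teams, it can be evaluated explicitly.

**Corollary 8.** *Let $1\le m\le n$, $1\le h\le k$ and $k=qn+r$ with $0\le r<n$. Then*
$$[m,n]ECP\subseteq[h,k]ECP\iff h\le mq+\max\{0,m+r-n\}.$$

**Proof.** Let $u_1\le\cdots\le u_n$ be the sizes of the fibres of a map $\pi:J\to I$. This map satisfies (iii) iff $u_1+\cdots+u_m\ge h$. If $u_m\le q$, the sum is at most $mq$. If $u_m\ge q+1$, it is at most $k-(n-m)(q+1)=mq+m+r-n$. The stated bound is attained by $n-r$ fibres of size $q$ and $r$ fibres of size $q+1$. ∎

**Corollary 9.** *The criteria $[m,n]ECP$ with $1\le m<n$ are pairwise different, and each is strictly more powerful than a single learner. For $m<n$ and $a,b\ge1$, one has $[am,an]ECP\subseteq[bm,bn]ECP$ iff $a$ divides $b$.*

**Proof.** In the preceding proof, $u_1+\cdots+u_m\le mk/n$. For $m<n$, equality holds iff all fibres have the same size. Thus $[m,n]ECP\subseteq[h,k]ECP$ implies $h/k\le m/n$, and for $h/k=m/n<1$ the inclusion holds iff $n$ divides $k$. All assertions follow, since a single learner is a $[1,1]$-team and can be copied $n$ times. ∎

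## 5 Unions of learnable classes

The class by which Gao and Stephan showed that confidence does not imply essential class consistency belongs to $[1,2]ECP$. The case $n=1$ of Theorem 6 shows that no finite team bridges the gap between the two notions.

**Corollary 10.** *Some confidently partially learnable class is not the union of finitely many $ECP$-learnable classes. In particular, $REC$ has no $\mathcal G$-team for any success condition $\mathcal G$.*

**Proof.** Take $n=1$, and let $\mathcal C$ consist of the functions partially learnt by the confident learner $N_0$. Given $M_0,\ldots,M_{k-1}$, Theorem 6 with $S=\emptyset$ supplies a member of $\mathcal C$ outside every $ECP(M_j)$. ∎

Apsītis, Freivalds, Simanovskis and Smotrovs [3] studied which requirements on the learnability of unions can be met simultaneously for variants of explanatory learning. For $ECP$, the only restriction is that subclasses of learnable classes are learnable. The proof uses the translation between teams and unions found in [3, 16].

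**Theorem 11.** *Let $\Delta$ be any nonempty family of finite subsets of $\mathbb N$ which is closed under subsets. There are classes $\mathcal C_0,\mathcal C_1,\ldots$ such that, for every finite $D\subseteq\mathbb N$,*
$$\bigcup_{a\in D}\mathcal C_a\text{ is $ECP$-learnable}\iff D\in\Delta.$$
*For $D\in\Delta$ the learner can be chosen confident, and the union of all the $\mathcal C_a$ is confidently partially learnable.*

**Proof.** Let $F$ be a nonempty finite set. Take the learners of Theorem 6 for $n=|F|$ and rename them $N^F_a$, $a\in F$, in increasing order of $a$. For $a\in F$, let $\mathcal C_{F,a}$ consist of all recursive $f$ such that

- $f(0)$ is the code number of $F$;
- every $N^F_b$ with $b\in F$ partially learns $f$;
- $f\in ECP(N^F_b)$ for all $b\in F\setminus\{a\}$.

Let $\mathcal C_a$ be the union of the $\mathcal C_{F,a}$ over all finite $F\notin\Delta$ with $a\in F$.

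Suppose $D\in\Delta$. A learner decodes $F$ from $f(0)$ and follows $N^F_b$ for $b=\min(F\setminus D)$. If there is no such $b$, it always outputs $0$. This learner is confident. If $f\in\mathcal C_{F,a}$ with $a\in D$ and $F\notin\Delta$, then $F\not\subseteq D$. So $b$ exists and differs from $a$, and $f\in ECP(N^F_b)$.

Suppose $D\notin\Delta$, so that $D\ne\emptyset$, and let $M$ be any machine. Apply Theorem 6 with $n=|D|$, $k=1$, and $\rho_0$ consisting of the code number of $D$. The map $\pi$ singles out one $a\in D$. The set $S$ corresponding to $D\setminus\{a\}$ yields a function in $\mathcal C_{D,a}\setminus ECP(M)$. Hence $M$ does not learn the union over $D$.

Finally, consider the learner which decodes $F$ from $f(0)$ and follows $N^F_{\min F}$, and which always outputs $0$ if $f(0)$ does not code a nonempty finite set. It is confident and partially learns every member of every $\mathcal C_a$. ∎

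## 6 Probabilistic partial learning

A *probabilistic learner* may consult an infinite sequence of independent fair coin tosses. Jain and Stephan [10] showed that $REC$ is consistently partially learnable relative to every oracle of hyperimmune degree. By a theorem of Martin, almost every oracle has such a degree (see [5]). In that statement the learning algorithm may depend on the oracle. For essential consistency, one algorithm works almost surely. Together with Corollary 10, this shows that Pitt's simulation of probabilistic learners by teams [12] fails for $ECP$ even at success probability one.

**Theorem 12.** *There is a probabilistic learner which, for every recursive $f$, with probability one partially learns $f$ and outputs only finitely many inconsistent conjectures.*

**Proof.** For each $d$, define the *$d$-times* of $f$ as follows. The first is $\langle d,0\rangle$. If $y$ is a $d$-time, the next is the least $x>y$ of the form $\langle d,u\rangle$ such that $\varphi_{d,x}(z)\downarrow=f(z)$ for all $z\le y$, provided that such an $x$ exists. A number $x$ is a $d$-time for at most one $d$, and whether it is one can be decided from $f[x]$.

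At a $d$-time $x$, the learner tosses $d$ new coins and outputs $d$ if all of them show heads. In every other situation it outputs a canonical index of $f[x]\circ0^\infty$.

If $\varphi_d=f$, there are infinitely many $d$-times, so almost surely $d$ is output infinitely often. For arbitrary $d$, the index $d$ is consistent with the data at every $d$-time which is followed by another one. Hence an inconsistent conjecture can occur only when some $d$ is chosen at the last $d$-time. That time, if it exists, depends only on $d$ and $f$, and $d$ is chosen there with probability $2^{-d}$. By the Borel–Cantelli lemma, almost surely only finitely many conjectures are inconsistent. In that event, every index output infinitely often is an index of $f$. Applying the transformation of Lemma 3 to the sequence of conjectures completes the proof. ∎

## 7 Conclusion

The three criteria of Gao and Stephan lie at opposite extremes with respect to teams. For confident and for essentially globally consistent partial learning, every finite team can be replaced by one learner. For essentially class consistent partial learning, the only inclusions between team criteria are those obtained by copying and omitting members, and this remains true when confidence is required as well. No finite team learns all recursive functions under this criterion, whereas one probabilistic learner does so almost surely. The functions constructed here use unbounded values to record the history of the construction. Whether Theorem 7 also holds for classes of $\{0,1\}$-valued functions is not settled by the present proof.

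## References

1. Andris Ambainis. Probabilistic inductive inference: a survey. *Theoretical Computer Science* 264 (2001): 155–167.
2. Kalvis Apsītis, Rūsiņš Freivalds, Mārtiņš Kriķis, Raimonds Simanovskis and Juris Smotrovs. Unions of identifiable classes of total recursive functions. Springer LNAI 642 (1992): 99–107.
3. Kalvis Apsītis, Rūsiņš Freivalds, Raimonds Simanovskis and Juris Smotrovs. Closedness properties in ex-identification. *Theoretical Computer Science* 268 (2001): 367–393.
4. Kalvis Apsītis, Rūsiņš Freivalds and Carl H. Smith. Asymmetric team learning. COLT 1997.
5. Rodney G. Downey and Denis R. Hirschfeldt. 2010. *Algorithmic randomness and complexity*. New York: Springer.
6. Ziyuan Gao and Frank Stephan. Confident and consistent partial learning of recursive functions. Technical Report TRB7/14, School of Computing, National University of Singapore, 2014. Earlier version in ALT 2012, Springer LNAI 7568: 51–65. Theorem numbers refer to the report.
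7. E. Mark Gold. Language identification in the limit. *Information and Control* 10 (1967): 447–474.
8. Sanjay Jain and Arun Sharma. On aggregating teams of learning machines. ALT 1993, Springer LNAI 744.
9. Sanjay Jain and Arun Sharma. Computational limits on team identification of languages. *Information and Computation* 130 (1996): 19–60.
10. Sanjay Jain and Frank Stephan. Consistent partial identification. COLT 2009: 135–145.
11. Daniel N. Osherson, Michael Stob and Scott Weinstein. 1986. *Systems that learn*. Cambridge, Massachusetts: MIT Press.
12. Leonard Pitt. Probabilistic inductive inference. *Journal of the ACM* 36 (1989): 383–433.
13. Leonard Pitt and Carl H. Smith. Probability and plurality for aggregations of learning machines. *Information and Computation* 77 (1988): 77–92.
14. Hartley Rogers, Jr. 1987. *Theory of recursive functions and effective computability*. Cambridge, Massachusetts: MIT Press.
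15. Carl H. Smith. The power of pluralism for automatic program synthesis. *Journal of the ACM* 29 (1982): 1144–1165.
16. Juris Smotrovs. Closedness properties in team learning of recursive functions. EuroCOLT 1997, Springer LNAI 1208.
17. Wiesław Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200 (1998): 135–183.
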